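# Butterfly Effects Without Chaos: Sharp Limits on Error Amplification in Stable Systems with Contact

Claude

*Autonomous unpublished manuscript*

## Abstract

A little SGD noise in a cloned policy can change its long-horizon reward drastically. We determine how far contact alone can amplify such noise. We study closed loops that change mode when one of $k$ Lipschitz guards crosses a threshold, and that are stable along each fixed sequence of modes. The thresholds are drawn once, independently and with bounded densities, after the system is fixed.

Under exponential stability with time constant $\tau$, the probability that perturbations of size $\varepsilon$ can ever change the contact sequence is $O(\varepsilon^\beta)$, uniformly in the horizon and the dimension. For fixed $k$ and $\tau\to\infty$, the optimal exponent is
$$\beta=2^{-(1+o(1))\,\tau\,(1+1/2+\dots+1/k)}.$$
With one guard and a uniform threshold, the noise level that is safe for all such systems is $\exp(-\exp(\Theta(\tau)))$. For a general stability rate $\omega$, the worst-case probability vanishes as $\varepsilon\to0$ if and only if $\sum_n n^{-2}\log(1/\omega(n))=\infty$. As a by-product, every system of contractions on a bounded complete metric space, switched by finitely many Lipschitz guards, is asymptotically periodic for almost all thresholds.

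## 1 Introduction

Behavior cloning (BC) fits a policy one step at a time and then runs it in a feedback loop. Block, Foster, Krishnamurthy, Simchowitz and Zhang (2023) found that nearby SGD iterates with almost equal BC loss can have very different rollout rewards. They named this *gradient variance amplification* (GVA) and showed empirically that variance reduction mitigates it, especially an exponential moving average (EMA) of the iterates.

Their theory covers linear systems and a one-step "cliff" loss. Their locomotion experiments involve repeated contact over long horizons, where neither model applies. A walker can be stable along every fixed sequence of footfalls and still be sensitive, because a small error can change the sequence. Block et al. also leave a related question open: whether a noiseless contact system is well approximated by the same system with process noise. We therefore ask:

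> *If a closed loop is stable apart from its contacts, how much can the contacts amplify noise? Is there a noise level that is safe for all horizons?*

Some genericity is necessary, since an expert can be designed to graze a contact surface exactly. We perturb each contact threshold once at random. This supplies only $k$ random numbers for an infinite rollout. Every contact also reveals something about them, and feedback can use that information to steer closer to a threshold. A union bound over contact sequences consequently grows exponentially with the horizon.

### 1.1 Contributions

**Butterfly effects in stable systems.** Section 3 constructs a stable linear system with one Lipschitz guard whose long-run reward flips under noise that is doubly exponentially small in $\tau$. This happens for half of all thresholds in $[0,1]$.

**A horizon-free bound with a sharp exponent.** Section 4.1 proves an $O(\varepsilon^\beta)$ bound for exponentially stable systems with randomly perturbed thresholds. It covers policy error and bounded process noise, so it answers the question of Block et al. for this class. Section 4.2 determines $\log(1/\beta)$ to first order as $\tau\to\infty$, for every fixed $k$.

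**The exact amount of stability required.** Section 4.3 gives a necessary and sufficient condition on the stability rate. The rate $e^{-n/\log n}$ is enough, while $e^{-n/\log^2 n}$ is not.

**Generic periodicity.** The same argument proves almost sure asymptotic periodicity, with no assumption of linearity, differentiability, injectivity or finite dimension. Section 4.4 extends this to randomness in the policy itself, under exponential stability and an open-loop anticoncentration condition.

### 1.2 Related work

Guarantees for imitation in continuous control usually assume incremental stability of the whole closed loop (Tu et al., 2022; Pfrommer et al., 2022), which discontinuous contact can destroy. Simchowitz et al. (2025) show that errors can compound in smooth systems because the imitator need not inherit the expert's stability. Wang et al. (2023) trace fractal reward landscapes to positive Lyapunov exponents. In our examples, both expert and imitator are stable in every mode. Block, Simchowitz and Tedrake (2023) handle piecewise affine systems using fresh noise at every step. Our one-time perturbation is in the spirit of Spielman and Teng (2004).

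The closest mathematical work concerns piecewise contractions. Almost sure periodicity is known for a family of planar affine maps (Bruin and Deane, 2009) and on the interval (Nogueira et al., 2018). Gaivão and Pires (2024) prove it for affine maps on generic polyhedral partitions and give criteria for bi-Lipschitz families. Jain and Liverani (2025) prove topological genericity for piecewise smooth maps. A central obstacle is the number of mode sequences, which can grow exponentially even for affine contractions (Kruglikov and Rypdal, 2006). We control this number without geometric assumptions. Our final step, from a positive margin to periodicity, is standard in this literature.

Our constructions use harmonic broadcasting, a video-on-demand scheme of Juhn and Tseng (1997). Our entropy argument adapts the converse bounds for priority encoding (Albanese et al., 1996) and harmonic broadcasting (Engebretsen and Sudan, 2002). To our knowledge, their connection to contact dynamics is new.

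## 2 Preliminaries

**Contact systems.** A *contact system* consists of a metric space $(X,d)$ of diameter at most $1$, an initial state $x_0$, $1$-Lipschitz *guards* $g_1,\dots,g_k:X\to\mathbb R$, and a map $f_a:X\to X$ for each *mode* $a\in\{-,+\}^k$. Given thresholds $\mu\in\mathbb R^k$, it evolves by
$$a_t=\operatorname{sign}(g(x_t)-\mu),\qquad x_{t+1}=f_{a_t}(x_t).$$
The sign is taken coordinatewise, with $\operatorname{sign}(0)=+$. The maps $f_a$ describe the plant in closed loop with the expert. An *orbit* may start anywhere, and the *rollout* is the orbit from $x_0$.

For a word $w=a_0\cdots a_{n-1}$, let $f_w=f_{a_{n-1}}\circ\dots\circ f_{a_0}$. A word is *feasible* if it occurs in some orbit for some $\mu$.

**Stability.** A *rate* is a nonincreasing function $\omega:\{0,1,\dots\}\to(0,1]$ with $\omega(0)=1$ and $\omega(n)\to0$.

- A system is *$\omega$-stable*, with constant $L\ge1$, if each feasible $f_a$ is $L$-Lipschitz and $\operatorname{diam}f_w(X)\le\omega(|w|)$ for every feasible $w$.
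- For $C,\tau\ge1$, it is *$(C,\tau)$-stable* if $f_w$ is $Ce^{-|w|/\tau}$-Lipschitz for every feasible $w$. It is then $\omega$-stable with $\omega(n)=\min\{1,Ce^{-n/\tau}\}$.

Neither condition compares trajectories that have different contact sequences.

**Smooth thresholds.** For $\kappa\ge1$, we call $\mu$ *$\kappa$-smooth* if its coordinates are independent with densities at most $\kappa$. Except in Section 4.4, the system is fixed before $\mu$ is drawn.

**Perturbed rollouts.** An *$\varepsilon$-rollout* is a sequence $(y_t,b_t)_{t\ge0}$ with $d(y_0,x_0)\le\varepsilon$ and
$$b_t=\operatorname{sign}(g(y_t)+\zeta_t-\mu),\qquad \|\zeta_t\|_\infty\le\varepsilon,\qquad d(y_{t+1},f_{b_t}(y_t))\le\varepsilon.$$
The errors may be adversarial and may depend on $\mu$. We call $\mu$ *$\varepsilon$-fragile* if some $\varepsilon$-rollout has $b_t\ne a_t$ at some time.

**Notation.** Rewards $r_a:X\to[0,1]$ are $1$-Lipschitz, and $J_H=\sum_{t<H}r_{a_t}(x_t)$. We write $\chi_k=1+\frac12+\dots+\frac1k$, and $\tau_2=\tau\log2$ for the half-life. Logarithms are natural unless marked. Probabilities of events that quantify over orbits are outer probabilities.

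We use dyadic intervals that are closed on the right. The $s$-th *digit* of $u\in(0,1]$ is $+$ if $u$ lies in the left half of its dyadic interval of length $2^{1-s}$, and $-$ otherwise. All proofs are in Appendix A.

## 3 Diagnosis: contact turns a stable loop into a binary search

### 3.1 Butterfly effects at doubly exponentially small noise

Let $\Theta=(0,2^{-s_0}]^k$ and $\varepsilon=2^{-s}$, with integers $s>s_0$. A system is an *$\varepsilon$-switch on $\Theta$* if, for every $\mu\in\Theta$, the first coordinate of $a_t$ is eventually equal to the $s$-th digit of $\mu_1$.

Give reward $1$ when that coordinate is $+$, and $0$ otherwise. The long-run average reward of a switch then alternates between $0$ and $1$ on intervals of length $\varepsilon$. Every $\mu\in\Theta$ is $\varepsilon$-fragile. Moreover, a fixed Gaussian bias of standard deviation $\varepsilon$ in the first guard flips the reward with probability at least $1/20$, since the sibling dyadic interval lies within distance $2\varepsilon$ of $\mu_1$.

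**Theorem 1 (Doubly exponential sensitivity).** *If $\tau_2\ge128$, there is a $(1,\tau)$-stable system with one guard that is an $\varepsilon$-switch on $(0,1/2]$, where*
$$\log_2(1/\varepsilon)\ge 2^{\tau_2/64-2}.$$
*Its state space is a finite-dimensional box with the sup norm, and $f_a(x)=Ax+v_a$ for a single matrix $A$.*

One can read $g(x)$ as the expert's action, with contact occurring when the action reaches $\mu$. The Gaussian bias then models SGD noise in one output bias of the policy.

> **(R1) Stability in every mode does not prevent GVA.** Contact can amplify doubly exponentially small noise, even when the threshold is random.

### 3.2 Understanding the amplification: a harmonic budget

The following heuristic explains the form of our results. A contact compares $g(x_t)$ with $\mu$, so the loop can perform binary search on its own threshold. Stability makes it forget the answers: an answer received $\ell$ steps ago can move the guard by only $2^{-\ell/\tau_2}$.

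To stay within $2^{-s}$ of $\mu$, the loop must therefore rewrite the $s$-th digit into its contact sequence about every $s\tau_2$ steps. One guard writes one bit per step. Maintaining digits $s_0$ through $s_1$ thus requires
$$\sum_{s=s_0}^{s_1}\frac1{s\tau_2}\lesssim1,\qquad\text{or roughly}\qquad s_1\le 2^{\tau}s_0.$$
The first $s_0$ digits can be guessed with probability $2^{-s_0}$, which suggests $\beta\approx2^{-\tau}$.

With $k$ guards, the loop can use up their capacities one at a time. While $r$ guards remain in use, it must track $r$ thresholds, so this stage multiplies the number of digits by $2^{\tau/r}$. The product over all stages is $2^{\tau\chi_k}$. Our upper bounds show that no other strategy does substantially better, including strategies that approach the thresholds only intermittently.

## 4 Mitigating GVA: when does variance reduction suffice?

### 4.1 A bound for all horizons and dimensions

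**Theorem 2 (Horizon-free robustness).** *There is an absolute constant $c_0$ such that, for every $(C,\tau)$-stable system with $k$ guards and $\kappa$-smooth thresholds,*
$$\mathbb P(\mu\text{ is }\varepsilon\text{-fragile})\le c_0C^2k\kappa\tau^2\,\varepsilon^{\beta_0},\qquad \beta_0=(1+k)^{-150\tau}.$$
*If $\mu$ is not $\varepsilon$-fragile, every $\varepsilon$-rollout satisfies $d(x_t,y_t)\le2C\tau\varepsilon$ for all $t$.*

Bounded process noise produces an $\varepsilon$-rollout, so with high probability the noisy and noiseless systems stay close forever. If the mode maps are uniformly Lipschitz in the policy parameters, the same event covers every SGD or EMA checkpoint in a small ball around the expert.

The guarantee can also be expressed through the BC loss. Consider an imitator with mode maps $\hat f_a$, the same guards and initial state, and cumulative reward $\hat J_H$. Let
$$\ell_{\rm BC}=\sum_{t<H}d(\hat f_{a_t}(x_t),x_{t+1})^2$$
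be its total one-step error along the expert's rollout.

**Corollary 1 (Behavior cloning through contact).** *In the setting of Theorem 2, suppose $\hat f_w$ is $Ce^{-|w|/\tau}$-Lipschitz for every subword $w$ of the expert's contact sequence. The imitator may otherwise depend arbitrarily on $\mu$ and on training randomness. Then*
$$\frac1H\,\mathbb E|J_H-\hat J_H|\le c_0C^2k\kappa\tau^2\,(\mathbb E\,\ell_{\rm BC})^{\beta_0/3}.$$

Theorems 1 and 2 together locate the safe noise level.

> **(R2) One amount of variance reduction works for every horizon.** For $k=C=\kappa=1$, the largest noise level at which every system is fragile with probability at most $1/4$ is $\exp(-\exp(\Theta(\tau)))$ as $\tau\to\infty$.

### 4.2 The sharp exponent

Let $p(\varepsilon)$ be the supremum of $\mathbb P(\mu\text{ is }\varepsilon\text{-fragile})$ over all $(C,\tau)$-stable systems with $k$ guards and all $\kappa$-smooth laws. Let $\beta_-$ and $\beta_+$ be the lower and upper limits of $\log p(\varepsilon)/\log\varepsilon$ as $\varepsilon\to0$.

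**Theorem 3 (The harmonic exponent).** *For fixed $k$, $C$ and $\kappa$,*
$$\lim_{\tau\to\infty}\frac{\log_2(1/\beta_\pm)}{\tau}=\chi_k.$$
*Moreover, $\beta_+\le e^{2+4\chi_k}\,2^{-\tau\chi_k}$ whenever $\tau_2\ge4$. This inequality is witnessed by finite-dimensional switches with $f_a(x)=Ax+v_a$.*

For fixed large $\tau$, Theorems 2 and 3 show that the exponent is polynomially small in $k$, although there are $2^k$ modes.

### 4.3 How much stability is needed?

**Theorem 4 (Dichotomy).** *Let $\omega$ be a rate, and let $\mathcal S(\omega)=\sum_{n\ge1}n^{-2}\log(1/\omega(n))$.*

*(a) Suppose $\mathcal S(\omega)=\infty$, and fix $k,L,\kappa$. Then $\mathbb P(\mu\text{ is }\varepsilon\text{-fragile})\to0$ as $\varepsilon\to0$, uniformly over $\omega$-stable systems and $\kappa$-smooth laws. If $X$ is complete, then for Lebesgue-almost every $\mu$, finitely many periodic orbits attract all orbits, and none of them touches a threshold.*

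*(b) Suppose $\mathcal S(\omega)<\infty$. There are an interval $\Theta=(0,2^{-s_0}]$ and an $\omega$-stable system, with $k=L=1$ and $X$ compact, in which every $\mu\in\Theta$ is $\varepsilon$-fragile for every $\varepsilon>0$. For these $\mu$, the contact sequence is not eventually periodic. There are also $\omega$-stable $\varepsilon$-switches on the same $\Theta$ for arbitrarily small $\varepsilon$.*

If all the maps $f_a$ are contractions, then $\omega$ is exponential and part (a) applies. Rescaling the metric and the guards gives the periodicity statement in the abstract.

> **(R3) Variance reduction suffices for all $\omega$-stable systems with smooth thresholds exactly when $\mathcal S(\omega)$ diverges.**

### 4.4 Randomness in the policy itself

The qualitative conclusion persists when the entire closed loop is random, as it is for a policy returned by SGD.

**Theorem 5 (General randomness).** *Fix a complete $X$ and an initial state $x_0$. Let $(f_a)$, $g$ and $\mu$ have any joint law under which every $f_w$ is almost surely $Ce^{-|w|/\tau}$-Lipschitz. Suppose there are $K,\alpha>0$ such that, for every fixed word $w$, guard $j$ and $\varepsilon>0$,*
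$$\mathbb P\big(|g_j(f_w(x_0))-\mu_j|\le\varepsilon\big)\le K\varepsilon^\alpha.$$
*Then almost surely, finitely many periodic orbits attract all orbits, and there is $\varepsilon>0$ for which $\mu$ is not $\varepsilon$-fragile.*

The hypothesis concerns one prescribed mode sequence at a time, with no feedback through the contacts.

## 5 Discussion and conclusion

A stable loop amplifies noise through contact by locating its own thresholds, and its fading memory limits how precisely it can do so. This yields guarantees that are independent of horizon and dimension, but that can require extremely small noise.

**Scope.** Our lower bounds are worst-case constructions. We do not claim that trained locomotion policies implement them. Our upper bounds assume stability along contact sequences, which training does not guarantee. Goyal (2026) finds closed-loop contraction to be rare on several manipulation benchmarks.

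**Structured systems.** Our examples use irregular Lipschitz guards. It would be useful to know the optimal exponent for smooth systems of small dimension, and whether regularizing the policy can improve it.

## Appendix A: Proofs

### A.1 Margins and clear thresholds

Let $\operatorname{gap}(x)=\min_j|g_j(x)-\mu_j|$, and let $M=\inf_t\operatorname{gap}(x_t)$ be the margin of the rollout.

**Lemma 1 (Tracking).** *Let $\rho=\inf_n\{\omega(n)+\varepsilon\sum_{i=0}^nL^i\}$ for an $\omega$-stable system, or $\rho=2C\tau\varepsilon$ for a $(C,\tau)$-stable one. If an $\varepsilon$-rollout has $b_s=a_s$ for all $s<t$, then $d(x_t,y_t)\le\rho$. If $M>\rho+\varepsilon$, then $\mu$ is not $\varepsilon$-fragile.*

*Proof.* An error made $i$ steps before time $t$ contributes at most $\varepsilon L^i$ at time $t$. If $t\le n$, sum over all errors, including the initial one. If $t>n$, sum over the last $n$ errors and add $\operatorname{diam}f_w(X)\le\omega(n)$, where $w$ consists of the last $n$ symbols. In the exponential case, the sum over all errors is at most $\varepsilon C\sum_{i\ge0}e^{-i/\tau}\le2C\tau\varepsilon$. Finally, if $M>\rho+\varepsilon$, agreement before time $t$ forces $b_t=a_t$, and induction applies. ∎

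Note that $\rho\to0$ as $\varepsilon\to0$.

Call $\mu$ *$n$-clear* if every orbit has gap greater than $\omega(n)$ at all times $t\ge n$. This implies $n'$-clearness for all $n'\ge n$.

Put $q(w)=g(f_w(x_0))$. Whenever an orbit has just produced $w$, its guard values are within $\omega(|w|)$ of $q(w)$.

**Lemma 2.** *(a) If $\mu$ is $\kappa$-smooth and $\varepsilon<\omega(n)$, then*
$$\mathbb P(M\le\varepsilon)\le\mathbb P(\mu\text{ is not }n\text{-clear})+2k\kappa\,2^{kn}\varepsilon.$$
*(b) If $X$ is complete and $\mu$ is $n$-clear, then finitely many periodic orbits with positive gaps attract all orbits.*

*Proof.* (a) Before time $n$, the state is one of at most $2^{kn}$ points $f_w(x_0)$, which do not depend on $\mu$. Take a union bound over these points and the guards.

(b) For $t\ge n$, we have $a_t=\operatorname{sign}(q(w)-\mu)$, where $w$ consists of the last $n$ symbols. Thus $w$ evolves by a map on a finite set, and every contact sequence eventually repeats one of finitely many words $v$.

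The sets $f_v^i(X)$ are nested with diameters tending to zero. Their closures meet in one point, which is fixed by the continuous map $f_v$. Every orbit that repeats $v$ converges to the cycle obtained by following $v$ from that point. By continuity, this cycle has the prescribed signs and gaps at least $\omega(n)$, so it is a periodic orbit. ∎

### A.2 Counting contact sequences

Call guard $j$ *critical* for $w$ if $|q_j(w)-\mu_j|\le3\omega(|w|)$. The triangle inequality gives the following rule.

> **Determinism.** Suppose $j$ is not critical for $w$. In any orbit whose thresholds are within $\omega(|w|)$ of $\mu$, the $j$-th coordinate of the symbol following $w$ is $\operatorname{sign}(q_j(w)-\mu_j)$.

Let $Q_m$ be the dyadic cube containing $\mu$ whose side lies in $(\omega(m)/2,\omega(m)]$. Let $\mathcal W_m$ be the set of words of length $m$ that occur in some orbit with thresholds in $Q_m$. It depends on $\mu$ only through $Q_m$. Since the cubes are nested, every length-$m$ subword of a word in $\mathcal W_{m'}$ lies in $\mathcal W_m$.

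**Proposition 1.** *Let $\Delta_m=\log(\omega(m)/\omega(2m))$. Let $\mathcal M$ be a finite set of powers of two, all at least $k$, such that*
$$\sum_{m\in\mathcal M}\min\{1,\Delta_m/m\}\ge200\log(1+k).$$
*For an $\omega$-stable system with $\kappa$-smooth thresholds and $n=4\max\mathcal M$,*
$$\mathbb P(\mu\text{ is not }n\text{-clear})\le648\,k\kappa\sum_{m\in\mathcal M}me^{-\Delta_m/2}.$$

*Proof.* **Step 1: few words have critical guards.** For a word $v$ of length $4m$, let $S(v)$ be the set of guards critical for at least one of its $2m+1$ subwords of length $2m$. Let $Z_{m,r}$ be the fraction of concatenations $v\in\mathcal W_m^4$ with $|S(v)|\ge r$.

Fix a set $S$ of $r$ guards, a value $Q$ of $Q_m$, and a word $v$. For each $j\in S$, the event $j\in S(v)$ has probability at most $6\kappa(2m+1)\omega(2m)$. It also confines $\mu_j$ to a fixed interval of length $7$, because the range of $g_j$ has diameter at most $1$. That interval meets at most $18/\omega(m)$ dyadic intervals of the scale of $Q_m$.

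Use independence to factor $\mathbb P(\mu\in Q,\ S\subseteq S(v))$ over coordinates. Average over $v\in\mathcal W_m^4$, and then sum over $Q$ and $S$. The coordinates outside $S$ contribute probabilities that sum to one. Hence
$$\mathbb EZ_{m,r}\le(324\,k\kappa\,me^{-\Delta_m})^r.$$
By Markov's inequality and a geometric sum, outside an event of the stated probability,
$$Z_{m,r}\le e^{-r\Delta_m/2}\qquad\text{for all }m\in\mathcal M,\ r\ge1.\tag{1}$$
Here we may assume each geometric ratio is at most $1/2$, since otherwise the claimed bound exceeds one.

**Step 2: each scale lowers the growth rate.** Suppose (1) holds and $\mu$ is not $n$-clear. Put $h_m=m^{-1}\log|\mathcal W_m|$, so that $0\le h_{2m}\le h_m\le k\log2$. Fix $m\in\mathcal M$, and write $h=h_m$ and $\gamma_m=\frac18\min\{1,\Delta_m/m\}$.

Since $\mu$ is not $4m$-clear, some $v\in\mathcal W_{4m}$ has $S(v)\ne\emptyset$. Applying (1) with $r=1$ gives $h\ge\gamma_m$.

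Now take $r=\lfloor h/2\rfloor+1$. By (1), at most $e^{4m(h-r\gamma_m)}$ words of $\mathcal W_{4m}$ have $|S(v)|\ge r$. By determinism, any other word is specified by its first half, a set of $r-1$ guards, and the symbols of those guards in its second half. Since $m\ge k$, the number of such words is at most
$$e^{2mh}(k4^m)^{r-1}\le e^{2mh+2m(r-1)}\le e^{3mh}.$$
Both $h/4$ and $r\gamma_m$ are at least $\gamma_m(1+h)/8$. Therefore
$$h_{4m}\le h-\frac{\gamma_m(1+h)}8+\frac1{4m}.$$

**Step 3: summing over scales.** With $u_m=\log(1+h_m)$, the last inequality gives $u_m-u_{4m}\ge\gamma_m/8-1/(4m)$. The sequence $u_m$ is nonnegative and nonincreasing along powers of two. The left sides therefore sum over $\mathcal M$ to at most $2\log(1+k)$. It follows that
$$\sum_{m\in\mathcal M}\min\{1,\Delta_m/m\}\le128\log(1+k)+32<200\log(1+k),$$
a contradiction. ∎

### A.3 Proofs of Theorem 2, Corollary 1 and Theorem 4(a)

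**Theorem 2.** By Lemma 1, fragility implies $M\le3C\tau\varepsilon$, and the tracking bound holds otherwise. It thus suffices to prove, for $0<\varepsilon<1$,
$$\mathbb P(M\le\varepsilon)\le6000\,Ck\kappa\tau\,\varepsilon^{\beta_0}.\tag{2}$$
Let $N=\lceil200\tau\log(1+k)\rceil$ and $y=\log(1/\varepsilon)/(2^{N+3}k)$. Since $2^{N+5}k^2\tau\le(1+k)^{150\tau}$, we have $\varepsilon^{\beta_0}\ge e^{-y/(4k\tau)}$. If $y<\max\{k,\tau\log C\}$, the right side of (2) therefore exceeds one.

Otherwise, let $m_0$ be the power of two in $[y,2y)$, and take $\mathcal M=\{2^im_0:0\le i<N\}$. On this set $\Delta_m=m/\tau$. Proposition 1 applies with $n=2^{N+1}m_0\le\log(1/\varepsilon)/(2k)$. Comparison with an integral gives
$$\sum_{m\in\mathcal M}me^{-m/(2\tau)}\le 2e^{-m_0/(4\tau)}\int_0^\infty e^{-s/(4\tau)}\,ds\le8\tau\varepsilon^{\beta_0}.$$
Also $\omega(n)\ge\sqrt\varepsilon>\varepsilon$ and $2^{kn}\varepsilon\le\sqrt\varepsilon$. Lemma 2(a) now gives (2). ∎

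**Corollary 1.** Let $\varepsilon=(\mathbb E\ell_{\rm BC})^{1/3}$, which we may assume lies in $(0,1)$. By Markov's inequality, all one-step errors are at most $\varepsilon$ except with probability $\varepsilon$.

On this event, apply the summation in Lemma 1 to the maps $\hat f_a$, viewing the expert's states as the perturbed trajectory. The two states remain within $2C\tau\varepsilon$ while the contacts agree. If $M>2C\tau\varepsilon$, the contacts agree up to time $H$. The expected average reward gap is thus at most
$$\varepsilon+2C\tau\varepsilon+\mathbb P(M\le2C\tau\varepsilon),$$
and (2) completes the proof. ∎

**Theorem 4(a).** Put $\varphi=\log(1/\omega)$. Since $\varphi$ is monotone, $\mathcal S(\omega)$ diverges exactly when
$$\sum_{i\ge0}2^{-i}\varphi(2^i)=2\varphi(1)+\sum_{i\ge0}2^{-i}\Delta_{2^i}$$
diverges. In that case $\sum_m\min\{1,\Delta_m/m\}$ diverges over powers of two. It still diverges after discarding all $m$ with $\Delta_m<\sqrt m$.

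We can therefore choose $\mathcal M$ with arbitrarily large minimum and with $\Delta_m\ge\sqrt m$ throughout. By Proposition 1, $\mathbb P(\mu\text{ is not }n\text{-clear})\to0$ as $n\to\infty$, uniformly over systems and laws. Lemmas 1 and 2(a) give the first claim. For the second, apply this to the uniform law on each unit cube and use Lemma 2(b). ∎

### A.4 Proof of Theorem 5

In this proof, let $\mathcal W_m$ be the set of length-$m$ words occurring in orbits of the realized system with its realized thresholds. Put $h_m=m^{-1}\log|\mathcal W_m|$ and $c=\alpha/(2\tau)$.

Fix $m$, and let $\ell$ be a large multiple of $m$. For any fixed nonempty set $\mathcal V$ of length-$m$ words, consider the fraction of words in $\mathcal V^{2\ell/m}$ having a length-$\ell$ subword with a critical guard. Its expectation is at most $k(\ell+1)K(3C)^\alpha e^{-2c\ell}$. There are finitely many sets $\mathcal V$. With probability tending to one as $\ell\to\infty$, the fraction is at most $e^{-c\ell}$ for all of them, including $\mathcal V=\mathcal W_m$.

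Suppose this holds and the system is not $2\ell$-clear. At least one word is then counted, so $h_m\ge c/2$. A word of $\mathcal W_{2\ell}$ that is not counted is determined by its first half. Hence
$$|\mathcal W_{2\ell}|\le e^{\ell h_m}+e^{2\ell h_m-c\ell}.$$
For $\ell\ge8/c$, this gives $h_{2\ell}\le h_m-c/8$.

Replace $m$ by $2\ell$ and repeat more than $8k/c$ times, choosing the scales so that the total failure probability is arbitrarily small. Since $0\le h_m\le k$, the system is clear at the last scale outside this failure event. It is therefore almost surely $n$-clear for some $n$.

The hypothesis also makes the gap at every point $f_w(x_0)$ almost surely positive. Thus $M>0$, and Lemmas 1 and 2(b) apply. ∎

### A.5 Proof of Theorem 3: the lower bound on $\beta_-$

We refine the counting argument using Shannon entropy, denoted $\operatorname{Ent}$, and return to the notation of Appendix A.2.

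Fix $\eta\in(0,1/4)$. Choose an integer $P\ge3$ so large that $\Lambda=\lceil P/\eta\rceil$ satisfies $\sum_{p=3}^P1/p\ge(1-2\eta)\log\Lambda$. Put
$$c=(1-2\eta)/\tau,\qquad \delta=(1-2\eta)^2c\log\Lambda.$$
Let $n=\Lambda^Nb$, where $N$ is fixed in Step 4 and $b\to\infty$. All estimates are uniform over systems and threshold laws.

**Step 1: fixing the pattern of critical guards.** Let $B$ be the event that some word in $\mathcal W_n$ has a critical guard. It contains the event that $\mu$ is not $n$-clear. On $B$, let $W$ be the lexicographically first such word.

For each scale $m=\Lambda^ib$ with $i<N$, divide $W$ into blocks of length $\Lambda m$. Divide each block into pieces $Y_1,\dots,Y_\Lambda$ of length $m$. For $s>P$, let $S_s$ be the set of guards critical for some length-$Pm$ word that immediately precedes a symbol of $Y_s$.

The *profile* records all these sets, over all blocks and scales, together with one guard critical for $W$. The number of profiles is bounded independently of $b$. Suppose some profile has probability at least $e^{-\eta b/\tau}$, and condition on it. We derive a contradiction for large $b$.

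**Step 2: critical words carry information.** Let $b\le\ell$ and $\ell+b\le\ell'\le n$, and fix a nonempty set $S$ of guards. Suppose a part $Y$ of $W$ determines, for each $j\in S$, at most $n$ points in the range of $g_j$, one of which is within $4\omega(\ell')$ of $\mu_j$. We claim that, for large $b$,
$$\operatorname{Ent}(Y\mid Q_\ell)-\operatorname{Ent}(Y\mid Q_{\ell'})\ge|S|\,c\,(\ell'-\ell).\tag{3}$$

Let $U$ consist of the $S$-coordinates of $Q_{\ell'}$, and $V$ of the other coordinates of $Q_\ell$. Under the original law, $U$ and $V$ are independent, and each value of $U$ has probability at most $(\kappa\omega(\ell'))^{|S|}$. The conditioned law has relative entropy at most $\eta b/\tau$ from the original one. The chain rule for relative entropy gives
$$\operatorname{Ent}(U\mid V)\ge|S|\ell'/\tau-\eta b/\tau-O(1).$$
The $S$-coordinates of $\mu$ lie in fixed bounded intervals, so those of $Q_\ell$ have entropy at most $|S|\ell/\tau+O(1)$. Moreover, $\operatorname{Ent}(U\mid Y)=O(\log b)$. Thus
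$$I(Y;U\mid Q_\ell)\ge|S|(\ell'-\ell)/\tau-\eta b/\tau-O(\log b).$$
The left side of (3) is at least this mutual information, which proves the claim.

**Step 3: the loss from one scale to the next.** For $m=\Lambda^ib$, let $e_i$ be the largest value of $\operatorname{Ent}(Y\mid Q_m)/m$ over the pieces $Y$ of length $m$. By subadditivity, $k\log2\ge e_0\ge e_1\ge\cdots$. We claim that, whenever $e_i>(r-1)\log2$ for an integer $r\ge1$,
$$e_{i+1}\le e_i-\min\{\eta(e_i-(r-1)\log2),\ r\delta\}.\tag{4}$$

Fix a block $Y_1\cdots Y_\Lambda$. First suppose that at least $\eta\Lambda$ indices $s>P$ have $|S_s|<r$. By determinism, each such piece has entropy at most $(r-1)m\log2$ given the preceding pieces and $Q_{\Lambda m}$. Every other piece has conditional entropy at most $me_i$. The chain rule gives the first alternative in (4) for this block.

Otherwise, at least $(1-2\eta)\Lambda$ indices $s>P$ have $|S_s|\ge r$. With indices taken cyclically, define
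$$E_p(\ell)=\frac1{\Lambda pm}\sum_{s=1}^\Lambda\operatorname{Ent}(Y_{s-p+1},\dots,Y_s\mid Q_\ell),\qquad1\le p\le\Lambda.$$
Submodularity of entropy, applied to adjacent windows, shows that $pE_p(\ell)$ is concave in $p$, with value zero at $p=0$. Hence $E_p(\ell)$ is nonincreasing in $p$. It is also nonincreasing in $\ell$.

Let $3\le p\le P$ and $s>P$. The window of $p$ pieces ending at $Y_s$ contains the $(p-1)m$ symbols preceding each symbol of $Y_s$. If guard $j$ is critical for a feasible word, every suffix $w'$ of that word satisfies $|q_j(w')-\mu_j|\le4\omega(|w'|)$. So (3) applies to this window with $S=S_s$, $\ell=(p-2)m$ and $\ell'=(p-1)m$. Averaging over $s$ and using monotonicity in $p$,
$$E_p((p-1)m)\le E_{p-1}((p-2)m)-\frac{(1-2\eta)rc}{p}.$$
Sum over $p$ and use $E_2(m)\le e_i$. This gives $E_\Lambda(\Lambda m)\le e_i-r\delta$. The left side is the conditional entropy per symbol of the whole block, so (4) follows.

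**Step 4: counting scales.** Apply (3) to $Y=W$, with $\ell=n/\Lambda$ and $\ell'=n$. It gives $ne_{N-1}\ge cn/2$, so $e_i\ge c/2$ for all $i<N$.

For each $r\le k$, inequality (4) shows that at most $1+\log2/(r\delta)$ indices satisfy
$$e_i-k\delta/\eta\in[(r-1)\log2,\ r\log2).$$
At the remaining indices, $c/2\le e_i<k\delta/\eta$, and each step lowers $e_i$ by at least $\min\{\eta c/2,\delta\}$. Since $\delta/c$ depends only on $\eta$, there are $O_{\eta,k}(1)$ such indices. Therefore
$$N\le\chi_k\log2/\delta+O_{\eta,k}(1).$$
Choose $N$ to be the first integer exceeding this bound. This gives the contradiction. Summing over profiles,
$$\mathbb P(B)=O(e^{-\eta b/\tau}),\qquad \Lambda^N\le O_{\eta,k}(1)\,2^{\tau\chi_k/(1-2\eta)^3}.$$

Finally, take $b=\lfloor\log(1/\varepsilon)/(2k\Lambda^N)\rfloor$. As in Appendix A.3, Lemmas 1 and 2(a) give $\beta_-\ge\eta/(2k\tau\Lambda^N)$. Letting $\tau\to\infty$ and then $\eta\to0$ proves
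$$\limsup_{\tau\to\infty}\tau^{-1}\log_2(1/\beta_-)\le\chi_k.\qquad∎$$

### A.6 Proofs of Theorem 1 and Theorem 4(b)

A *search rule* assigns a *probe* in $\mathbb R^k$ to each history of symbols. The next symbol is the sign of the probe minus $\mu$. We pad histories with blanks before time zero. A rule is *$\omega$-forgetful on $\Theta$* if any two histories that arise from thresholds in $\Theta$, and agree in their last $\ell\ge0$ entries, receive probes within $\omega(\ell)$ in the sup norm.

**Lemma 3 (Realization).** *An $\omega$-forgetful rule is realized on $\Theta$ by an $\omega$-stable system with $L=1$ and $X$ compact. Suppose also that $\omega(n)=e^{-n/\tau}$ and that the probes depend on only the last $n_0$ entries. Then it is realized by a $(1,\tau)$-stable system on a finite-dimensional box, with $f_a(x)=Ax+v_a$.*

*Proof.* Let $X$ be the set of left-infinite sequences of symbols and blanks. Give two distinct sequences distance $\omega(\ell)$ when their longest common suffix has length $\ell$. This is a compact ultrametric space. Let $f_a$ append $a$, and start from the blank sequence.

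Each probe coordinate is $1$-Lipschitz on the set $R$ of histories arising from $\Theta$. The formula $g_j(x)=\inf_{y\in R}\{g_j(y)+d(x,y)\}$ extends it to a $1$-Lipschitz function on $X$.

For the second claim, encode the symbols and the blank as distinct points of $\{0,1\}^{2k}$. Scale the entry at lag $\ell$ by $e^{-\ell/\tau}$, and keep lags $0\le\ell<n_0$. The sup distance between distinct truncated histories is again $\omega(\ell)$. Take $X=\prod_{\ell<n_0}[0,e^{-\ell/\tau}]^{2k}$, let $A$ be $e^{-1/\tau}$ times the shift, and extend the probes as before. ∎

Our rules keep, for each guard, the dyadic interval in which its threshold is known to lie. Probing the midpoint reveals the next digit. Probing the right endpoint forces $+$, and probing the left endpoint forces $-$. A rule can thus write any symbol it chooses while probing within the closure of the known interval.

**Proposition 2.** *Let $s_i=\lceil\log_2(1/\omega(2^{i+3}))\rceil$. Suppose $4\le i_0<I\le\infty$ and*
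$$\sum_{i_0<i\le I}s_i2^{-i}\le\frac14.\tag{5}$$
*Let $\Theta=(0,2^{-s_{i_0}}]$. If $I=\infty$, some $\omega$-forgetful rule on $\Theta$ reveals every digit of $\mu$, and its output is not eventually periodic. If $I<\infty$, some $\omega$-forgetful rule on $\Theta$, depending on boundedly many entries, eventually repeats digit $s_I$ forever.*

*Proof.* **The schedule.** Start with the following pattern of period $16$, where stars are free slots:
$$+\ +\ -\ *\ -\ *\ -\ *\ -\ *\ -\ *\ -\ *\ -\ -$$
For $i=4,5,\dots$ in order, reserve one free residue class modulo $2^i$ as a *clock*. At a time $t$ in this class, write the coefficient of $2^i$ in the binary expansion of $t$.

If $i_0<i\le I$, also reserve one free class modulo $2^i$ for each of the digits $s_{i-1}+1,\dots,s_i$, in increasing order of residue. Call these the digits of *level $i$*. The free slots have density $3/8$, the clocks use $1/8$, and the digits use at most $1/4$ by (5). At stage $i$, the unreserved slots form a union of classes modulo $2^i$, so this allocation is possible. Unreserved slots hold $-$.

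A level-$i$ digit slot holds $-$ before time $2^i$. During $[2^i,2^{i+1})$ it reveals its digit by a midpoint probe, and afterwards it rewrites that digit. The digits are thereby revealed in order.

If $I<\infty$, stop the schedule at $T=2^{I+1}$ and write digit $s_I$ forever. Whenever the last $17$ entries are equal and nonblank, repeat that symbol by probing an endpoint of $\Theta$. This *terminal clause* never applies up to time $T$ and always applies from time $T+17$. If $I=\infty$, put $T=\infty$.

**Decoding.** For $i\ge5$, any $2^i$ consecutive scheduled symbols determine their position modulo $2^i$. Indeed, the pair $++$ fixes the position modulo $16$, and the clocks supply the remaining bits in turn. If these symbols occur at times at least $2^i$, they also determine all digits of levels at most $i$. When $I=\infty$, any eventual period would be divisible by every $2^i$, so there is none.

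**Forgetfulness.** Let two histories, at times $t$ and $t'$, agree in their last $\ell$ entries. If $\ell<2^{i_0+3}$, both probes lie in the closure of $\Theta$, whose length is at most $\omega(\ell)$. Assume therefore that $\ell\ge2^{i_0+3}$.

If the shared entries include a blank, the histories coincide. If the terminal clause applies to one history, it applies to both. In either case, the probes are equal.

Otherwise $\ell\le t,t'<T+17$. Choose $i$ with $2^{i+2}\le\ell<2^{i+3}$, so that $i_0<i<I$. In both histories, the $2^i$ symbols preceding the last $17$ occur at times in $[2^i,T)$. They are shared, so the two thresholds agree in their first $s_i$ digits. These digits were revealed before time $2^{i+1}$. Both probes thus lie in one interval of length $2^{-s_i}\le\omega(\ell)$.

For finite $I$, the probes depend on only the last $T+18$ entries. ∎

**Theorem 1.** Take $\omega(n)=2^{-n/\tau_2}$, so that $s_i=\lceil2^{i+3}/\tau_2\rceil$. Let $i_0\ge4$ be the largest integer with $2^{i_0+3}\le\tau_2$. Then $s_{i_0}=1$, and $s_i2^{-i}\le16/\tau_2$ for $i>i_0$. Condition (5) holds with $I=i_0+\lfloor\tau_2/64\rfloor$, and
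$$s_I>2^{I-i_0-1}\ge2^{\tau_2/64-2}.$$
Apply Proposition 2 and Lemma 3. ∎

**Theorem 4(b).** If $\mathcal S(\omega)<\infty$, then $\sum_is_i2^{-i}<\infty$. Hence (5) holds with $I=\infty$ for some $i_0$, and Lemma 3 gives a system.

In this system, distinct thresholds in $\Theta$ have distinct contact sequences. A constant guard error $\mu-\mu'$ produces the contact sequence of $\mu'$. So every $\mu\in\Theta$ is $\varepsilon$-fragile for every $\varepsilon>0$. Finite values of $I$ give the switches, since $s_I\to\infty$. ∎

### A.7 Proof of Theorem 3: the upper bound on $\beta_+$

Let $\tau_2\ge4$ and $\omega(n)=2^{-n/\tau_2}$. Set $I_{k+1}=k$. For $r=k,\dots,1$, let $I_r\ge I_{r+1}$ be the largest integer with
$$\sum_{I_{r+1}\le i<I_r}\frac1i\le\frac{\tau_2-3}{r}.$$
Then $I_1>k$. Each sum is within $1/k$ of its bound, and their total is at most $1+\log(I_1/k)$. Hence
$$I_1\ge k\,e^{(\tau_2-3)\chi_k-2}.\tag{6}$$

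Let $G$ be a large integer, $F=\lfloor\tau_2G\rfloor$ and $\Theta=(0,2^{-(k+1)G}]^k$. For $k\le i<I_j$, *group $(j,i)$* consists of digits $(i+1)G+1,\dots,(i+2)G$ of $\mu_j$. We call $i$ its level. Split each group of level $i$ into $i$ parts of at most $\lceil G/i\rceil$ digits.

**The schedule.** Divide time into frames of length $F$, numbered $u=k,\dots,I_1-1$. Each guard writes the following in frame $u$.

1. *Timing.* The frame starts with a marker consisting of $-$, then $y=\lceil\sqrt F\rceil$ plus signs, then $-$. After the marker, every $y$-th slot holds $-$. The first remaining slots hold the number $u$. For large $G$, this uses at most $G$ slots.
2. *Search.* If $u<I_j$, guard $j$ reveals group $(j,u)$ in $G$ slots.
3. *Rebroadcast.* Guard $r$ writes part $u\bmod i$ of group $(j,i)$, for every $j\le r$ and every $i<u$ with $I_{r+1}\le i<I_r$.

The third item uses at most $(\tau_2-3)G+kI_1$ slots, which is at most $F-2G$ for large $G$. Unused slots hold $-$.

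Let $T$ be the end of the last frame, and let $\xi$ be digit $(I_1+1)G$ of $\mu_1$, which is revealed in that frame. From time $T$ on, every guard writes $\xi$ by probing $0$ or $2^{-(k+1)G}$.

**Decoding.** The marker occurs only at the start of a frame. At any time $t\le T$, the last $2F$ entries contain a blank or a complete frame, so they determine $t$. It follows that the last $2F$ entries always determine $\min\{t,T\}$, and that they determine $\xi$ if $t\ge T$.

During frame $u$, the last $(i+1)F$ entries determine all digits of level $i$ revealed so far. If $i\le u\le2i$, they contain everything written so far in frame $i$. If $u>2i$, they contain $i$ consecutive complete frames after frame $i$, and hence all $i$ parts of each group.

**Forgetfulness.** Let two histories agree in their last $\ell$ entries, and put $p=\lfloor\ell/F\rfloor$. Then $\omega(\ell)\ge2^{-(p+1)G}$. If $p\le k$, both probes lie in the closure of $\Theta$, which suffices.

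If $p>k$, there are two possibilities. Both times may be at least $T$, in which case the probes are equal. Otherwise both histories are at the same time in some frame $u$, and their revealed digits agree on all levels up to $p-1$.

In the latter case, the probe of guard $j$ depends only on the time and on revealed digits of levels up to $\min\{u,I_j-1\}$. If this minimum is less than $p$, the two probes of guard $j$ are equal. If not, the first $(p+1)G$ digits of $\mu_j$ are known and shared, so the probes differ by at most $2^{-(p+1)G}\le\omega(\ell)$.

**Conclusion.** The rule depends on only the last $T+1$ entries. By Lemma 3, it is realized by a $(1,\tau)$-stable $2^{-(I_1+1)G}$-switch on $\Theta$. Under the uniform law on $[0,1]^k$, the set $\Theta$ has probability $2^{-k(k+1)G}$.

Given a small $\varepsilon$, choose $G=\lceil\log_2(1/\varepsilon)/(I_1+1)\rceil$. Using (6) and $k+1\le e^{\chi_k}$,
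$$\beta_+\le\frac{k(k+1)}{I_1+1}\le e^{2+4\chi_k}\,2^{-\tau\chi_k}.$$
Since $\beta_-\le\beta_+$, this bound and Appendix A.5 prove Theorem 3. ∎
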